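# Output Accuracy Controls Draft Attention: Sharp Bounds Without Sparsity or Restricted Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Draft-based prompt compression uses the attention of a small model to decide which tokens a large model may discard. Galim et al. (2025) justify this for one attention head by bounding attention error in terms of output error. Their bounds require either sparse attention and a restricted isometry property (RIP), or a constant exponential in the weights. We remove these requirements and determine the optimal rate. Suppose the outputs agree within $\epsilon$ on all bounded prompts of at most $m$ tokens. **(i)** For one head, we find the worst-case $\ell_1$ attention error on $n$ tokens up to absolute constants, for every nonzero value matrix, every logit bound, and all $m,n\ge2$. **(ii)** For a multi-head target and a draft with $G$ heads, every target head with a nondegenerate value map is a linear combination of draft heads, up to error $O(\epsilon(\log n/\log m)^G)$. This holds for $n\ge m\ge3$, uniformly over dimensions and query and key weights, with no separation between their score matrices. The rate is optimal, and $m=2$ does not suffice.

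## 1 Introduction

Long prompts make large language model (LLM) inference expensive, and prompt compression lowers this cost by deleting tokens in advance. The natural measure of a token's importance is the attention it receives from the target model, but computing it requires the forward pass one hopes to avoid. SpecPrefill (Liu et al., 2025) and SpecPC (Galim et al., 2025) therefore use the attention of a cheaper draft model. Draft models are chosen for their outputs, so these methods rely on similar outputs implying similar attention.

Galim et al. prove two such implications for one head. Their Theorem 2 gives

$$
\|a_i-\hat a_i\|_2\le \frac{2c\,\epsilon\,\|X\|_{\infty,2}}{\sigma_{\min}(W_v)(1-\delta)} \tag{1}
$$

when the output error is at most $\epsilon\|X\|_{\infty,2}$, both attention vectors are $k$-sparse, and $cX^T$ has the RIP with parameters $(2k,\delta)$. Here $\|X\|_{\infty,2}$ is the largest token norm. Their Theorem 3 assumes output accuracy on all prompts and needs no RIP. However, its constant contains the dimension and an exponential of the weight norms. Both bounds are vacuous for rank-deficient value matrices, and neither compares layers with different numbers of heads.

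We address all of these restrictions. Our contributions are:

1. **The optimal single-head bound** (Theorem 1). It holds in $\ell_1$ for every bounded prompt, needs accuracy only on prompts of one or two tokens, and involves only the two largest singular values of the value matrix.
2. **A multi-head bound with the optimal dependence on length** (Theorem 2). The draft weights are arbitrary, and accuracy up to three tokens suffices.
3. **Guarantees for token selection** (Corollary 1), including errors in the lookahead tokens.

## 2 Related Work

**Table 1.** Attention error implied by output error $\epsilon$, omitting absolute constants. The $\sigma_i$ are singular values of the target value matrix, and $\gamma_h$ is defined in (3).

| Result | Heads | Condition on the prompt | Norm | Bound |
|---|---|---|---|---|
| Galim et al., Thm. 2 | one | RIP, sparsity | $\ell_2$ | (1) |
| Galim et al., Thm. 3 | one | bounded tokens | $\ell_2$ | $\epsilon d$ times a factor exponential in the weights |
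| **Theorem 1**, $m=\infty$ | one | bounded tokens | $\ell_1$ | $\epsilon/\sigma_1$ |
| **Theorem 1**, $m\ge2$ | one | bounded tokens | $\ell_1$ | $\epsilon/\sigma_2+\epsilon\log n/(\sigma_1\log m)$ |
| **Theorem 2**, $m\ge3$ | any | bounded tokens | $\ell_1$ | $C_G(\epsilon/\gamma_h)(\log n/\log m)^G$ |

**Identifiability.** Brunner et al. (2020) observe that the output on one long prompt need not determine the attention weights. In contrast, exact agreement on all three-token prompts determines a multi-head layer as a function (Kim and Kim, 2026; Sarangi et al., 2026). Theorem 2 gives a quantitative counterpart for attention weights.

**Learning from Queries.** Bhattamishra et al. (2026) recover one head by reducing two-token prompts to a sigmoid. Their noise tolerance depends on the dimension, the norm of the score matrix, and a margin. Kim and Kim (2026) recover several heads by repeating a token and interpolating a rational function. Their stability constant depends on the model, and they show that it cannot be bounded uniformly over distinct heads. We borrow both kinds of probe. These works recover parameters from finitely many queries. We assume uniform accuracy and bound attention directly, which allows constants independent of the score matrices.

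**Softmax Stability and Length Generalization.** Sharp bounds from logit error to probability error are known (Cohen and Fausti, 2024; Nair, 2025). Izzo et al. (2025) bound the training length needed for Transformer outputs to generalize. In our setting the short length is fixed, and the question is how fast attention error grows beyond it.

## 3 Framework: From Output Accuracy to Attention Accuracy

We use the attention model of Galim et al., with tokens in $\mathbb R^d$, $d\ge2$, of norm at most $R$. We rescale tokens to the unit ball and set $B=R^2W_kW_q^T/\sqrt d$ and $V=W_v^T$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

For $X=[x_1,\dots,x_n]^T$ and a set $S$ of positions, let

$$
p(u;X)=\operatorname{Softmax}(Xu),\qquad p_S(u;X)=\sum_{j\in S}p_j(u;X).
$$

The attention of a query $q$ is $a=p(Bq;X)$, and the output on a prompt is $y(X)=VX^Tp(Bx_n;X)$. Any row of a causal or unmasked layer is the last row of a truncated or reordered prompt, so this covers all rows. A multi-head layer sums the outputs of its heads. Hats denote draft quantities. Queries and tokens lie in the unit ball unless stated otherwise.

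A draft is **$(\epsilon,m)$-accurate** if $|y(X)-\hat y(X)|\le\epsilon$ for every prompt of at most $m$ tokens. In the original units, this is an error of $\epsilon R$.

### 3.1 Justification for Single-Head Drafts

Let $V\ne0$ have singular values $\sigma_1\ge\dots\ge\sigma_d\geq 0$. For $\beta>0$ and integers $m,n\ge2$, define

$$
\sigma_*=\max\Big\{\sigma_2,\ \sigma_1\min\Big(1,\frac{\log m}{\beta}\Big)\Big\},
\qquad
\kappa=\frac1{\sigma_*}+\frac{\min(\beta,\log n)}{\sigma_1\log m}. \tag{2}
$$

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following hold for single-head layers.*

*(a) If $\|B\|\le\beta$ and the draft is $(\epsilon,m)$-accurate, then for every query and every list of at most $n$ tokens,*
$$\|a-\hat a\|_1\le C\min(1,\epsilon\kappa).$$

*(b) For every $V\ne0$, $\beta$, $m$, $n$ and $\epsilon>0$, there are a target with $\|B\|\le\beta$, an $(\epsilon,m)$-accurate draft, and a prompt of at most $n$ tokens with $\|a-\hat a\|_1\ge c\min(1,\epsilon\kappa)$.*

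*(c) If the draft is $(\epsilon,m)$-accurate for every $m$, then at every length*
$$\|a-\hat a\|_1\le \frac{2\epsilon}{\max(\sigma_1/2,\sigma_d)}.$$

The two terms of $\kappa$ measure errors in the direction of $Bq$ and in its scale. Only the second grows with context length (see Appendix A.1 for the proof).

To compare with (1), apply the RIP to a 1-sparse vector. This gives $c\|X\|_{\infty,2}\ge\sqrt{1-\delta}$ for the constant $c$ in (1), so the right side of (1) is at least $2\epsilon/\sigma_d$. When the output bound is assumed for all prompts, part (c) therefore implies (1). It does so in a stronger norm and without RIP, sparsity or invertibility.

The hypothesis of Theorem 3 of Galim et al., $\|Y-\hat Y\|\le\epsilon\|X\|$ for all $X$, implies $(\sqrt2\epsilon,2)$-accuracy. Part (a) then gives error $O(\epsilon(1+\beta)/\sigma_1)$, with no exponential and no dimension factor.

The proof of (1) uses the output bound only on one-token prompts and on the prompt at hand. Under this narrower hypothesis, a standard exponential-family identity still removes RIP and sparsity, at the price of a square root (Appendix A.2).

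**Proposition 1.** *If $\sigma_d>0$, the draft is $(\epsilon,1)$-accurate, and $|y(X)-\hat y(X)|\le\epsilon$, then on that prompt $\|a-\hat a\|_1^2\le2\epsilon\|B-\hat B\|/\sigma_d$.*

### 3.2 Justification for Multi-Head Drafts

Let the target have heads $(B_h,V_h)_{h\le H}$ and the draft have heads $(\hat B_g,\hat V_g)_{g\le G}$, with attention vectors $a^h$ and $\hat a^g$. The value maps include the output projections. Two target heads can cancel exactly, so some nondegeneracy is necessary. We measure it by

$$
\gamma_h=\inf_{\alpha}\ \sigma_{H+G+1}\Big(V_h-\sum_{h'\ne h}\alpha_{h'}V_{h'}\Big), \tag{3}
$$

where singular values beyond the rank are zero.

In the usual factorization $V_h=O_hU_h$, suppose $O=[O_1\cdots O_H]$ has full column rank. The matrix in (3) then maps each $x$ to a vector of norm at least $\sigma_{\min}(O)|U_hx|$, so $\gamma_h\ge\sigma_{\min}(O)\,\sigma_{H+G+1}(U_h)$. This is positive whenever $U_h$ has rank above $H+G$, even if heads share their $U_h$.

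**Theorem 2.** *For each $G\ge1$ there are positive constants $C_G,c_G,n_G$ such that the following hold for $3\le m\le n$.*

*(a) Suppose the draft is $(\epsilon,m)$-accurate and $\gamma_h>0$. For every query there are coefficients $c_1,\dots,c_G$, with $|c_g|\le\|\hat V_g\|/\gamma_h$, such that on every list of at most $n$ tokens*
$$
\Big\|a^h-\sum_{g=1}^Gc_g\hat a^g\Big\|_1\le C_G\,\frac{\epsilon}{\gamma_h}\Big(\frac{\log n}{\log m}\Big)^{G}. \tag{4}
$$

*(b) If $n\ge n_G$ and $\epsilon>0$, there are a one-head target with $\gamma_1=1$, an $(\epsilon,m)$-accurate draft with $G$ heads, and a query with the following property. For every choice of coefficients, some prompt of at most $n$ tokens ending in that query makes the left side of (4) at least $c_G\min\{1,\epsilon(\log n/\log m)^G\}$.*

*(c) Two tokens do not suffice. There are a one-head target with $\gamma_1=1$, a $(0,2)$-accurate draft with two heads, and a three-token prompt on which $a^1$ has $\ell_1$ distance at least $1/2$ from $\operatorname{span}(\hat a^1,\hat a^2)$.*

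In (b), $c_G$ denotes the constant from the first sentence. The constant in (4) does not depend on $d$, on $H$, or on any weight matrix. Thus an accurate draft contains every nondegenerate target head in the approximate span of its own heads (see Appendix A.3 for the proof).

## 4 Consequences for Token Selection

Let $q_1,\dots,q_T$ be future queries and $\hat q_1,\dots,\hat q_T$ their lookahead estimates. For one head, define the importance scores $s=\frac1T\sum_ip(Bq_i;X)$ and $\hat s=\frac1T\sum_ip(\hat B\hat q_i;X)$.

**Corollary 1.** *(a) Under the hypotheses of Theorem 1(a), if $|q_i-\hat q_i|\le\eta$ for all $i$, then $\|s-\hat s\|_1\le\beta\eta+C\epsilon\kappa$. For every budget, the tokens ranked highest by $\hat s$ retain an $s$-mass within this amount of the optimum.*

*(b) Under the hypotheses of Theorem 2(a), every set $D$ of discarded positions satisfies*
$$
\sum_{j\in D}a^h_j\le\frac1{\gamma_h}\Big[\Big(\sum_g\|\hat V_g\|\Big)\sum_{j\in D}\max_g\hat a^g_j+C_G\,\epsilon\Big(\frac{\log n}{\log m}\Big)^G\Big].
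$$

With $\epsilon=0$ and $R=\sqrt d$, part (a) is the $\ell_1$ form of the lookahead bound in Theorem 1 of Galim et al. Part (b) supports the maximum over draft heads used in SpecPC (see Appendix A.4 for the proof).

## 5 Discussion

Output accuracy on very short prompts controls attention on long ones, with a polylogarithmic loss in length. If accuracy holds up to length $n^{\theta}$ for a fixed $\theta>0$, the loss is independent of $n$.

**Limitations and Future Work.** As in the analysis of Galim et al., we treat one layer with shared embeddings and no position-dependent scores. Our two theorems assume accuracy on a whole ball, which is stronger than accuracy on natural text. Theorem 2 is sharp for fixed $G$, but our proof gives a large $C_G$. Its optimal growth and extensions to deep models remain open. We report no experiments.

## Appendix A: Mathematical Proofs

We use four results from the literature.

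**(F1)** (Cohen and Fausti, 2024, Theorem 5.1.) Adding a vector $\Delta$ to the logits changes the softmax by at most $2\tanh((\max\Delta-\min\Delta)/4)$ in $\ell_1$.

**(F2)** (Brudnyi and Ganzburg, 1973.) Let $\Omega\subset\mathbb R^d$ be a convex body, and let $\Omega'\subset\Omega$ have at least half its volume. A polynomial $Q$ of degree at most $r$ satisfies $\sup_\Omega|Q|\le(8d)^r\sup_{\Omega'}|Q|$.

**(F3)** (Kergin interpolation; Micchelli, 1980.) A $C^s$ function $f$ agrees at $v_0,\dots,v_s$ with the polynomial
$$
v\mapsto\sum_{r=0}^s\int_{\Delta_r}D^rf\Big(\sum_{i=0}^rt_iv_i\Big)[v-v_0,\dots,v-v_{r-1}]\,dt,
$$
where $\Delta_r$ is the standard simplex, of volume $1/r!$.

**(F4)** For the Möbius function $\mu$ and any Dirichlet character $\chi$, the series $\sum_j\mu(j)\chi(j)/j$ converges. This is a form of the prime number theorem for progressions (Iwaniec and Kowalski, 2004, Chapter 5).

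**Lemma 1.** *Let $X$ have at most $n$ tokens, $n\ge2$, and let $J$ be a random position with law $p(u)=p(u;X)$. Then*

1. $\|p(u+w)-p(u)\|_1\le2\tanh(|w|/2)\le|w|$;
2. $\mathbb E|u\cdot x_J-\mathbb E\,u\cdot x_J|\le2\log n$;
3. $\|p((1+\tau)u)-p(u)\|_1\le6|\tau|\min(|u|,\log n)$ *for all real $\tau$.*

*Proof.* Item 1 follows from (F1). Up to an additive constant, $-u\cdot x_J$ equals $-\log p_J(u)$. This is nonnegative with mean at most $\log n$, which gives item 2.

By item 2, $\|\frac{d}{ds}p(su)\|_1\le2(\log n)/s$ for $s>0$. This gives the bound $4|\tau|\log n$ when $|\tau|\le1/2$. Otherwise $6|\tau|\log n>2$, so the bound is trivial. The bound with $|u|$ follows from item 1. ∎

The next three lemmas are used for Theorem 2. Fix $N\ge2$, and let $C_N$ denote constants depending only on $N$. For $L\ge1$, define a norm at each point $u$, and its dual, by

$$
|w|_u^2=\min_\tau\big(|w-\tau u|^2+L^2\tau^2\big)=w^T\Big(I+\frac{uu^T}{L^2}\Big)^{-1}w,
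\qquad
(|z|_u^*)^2=|z|^2+\frac{(u\cdot z)^2}{L^2}.
$$

If $|u'-u|_u\le1/2$, then $\big||z|_{u'}^*-|z|_u^*\big|\le|(u'-u)\cdot z|/L\le|z|_u^*/2$. By duality,

$$
\tfrac23|w|_u\le|w|_{u'}\le2|w|_u. \tag{5}
$$

For $f\in C^{N-1}$, set
$$
\|f\|_L=\max_{0\le r\le N-1}\ \sup_u\ \sup_{|w_i|_u\le1}\big|D^rf(u)[w_1,\dots,w_r]\big|.
$$

**Lemma 2.** *If $X$ has at most $n$ rows, each of norm at most $9$, then $\|p_S(\cdot\,;X)\|_L\le C_N(1+\log n/L)^{N-1}$.*

*Proof.* The function $p_S(u)$ is the derivative at $s=0$ of $\log\sum_j\exp(u\cdot x_j+s1_S(j))$. Hence, for $r\ge1$, $D^rp_S(u)[w_1,\dots,w_r]$ is the joint cumulant of $1_S(J),w_1\cdot x_J,\dots,w_r\cdot x_J$, where $J\sim p(u)$. It is unchanged when constants are added to these variables.

If $|w|_u\le1$, write $w=w'+\tau u$ with $|w'|\le1$ and $|\tau|\le1/L$. Up to a constant, $w\cdot x_J$ equals $w'\cdot x_J-\tau Y$, where $Y=-\log p_J(u)\ge0$. Since $\Pr(Y>s)\le ne^{-s}$, we have $(\mathbb EY^N)^{1/N}\le\log n+N$. Expanding the cumulant into moments and applying Hölder's inequality bounds it by $C_N(9+(\log n+N)/L)^r$. ∎

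For a signed measure $\nu=\sum_lc_l\delta_{u_l}$, write $\nu(f)=\sum_lc_lf(u_l)$. Define

$$
f_k(\lambda)=\frac{k}{k+e^\lambda},\qquad f_*(\lambda)=\frac1{1+2\cosh\lambda}.
$$

We will use the following consequence of partial fractions. Let $\Pi(y)=\prod_{i=1}^N(y+i)$ and $y_l>0$. If $|\sum_lc_l\,i/(i+y_l)|\le\eta$ for $i=1,\dots,N$, then every polynomial $T$ of degree below $N$ with coefficients bounded by $M$ satisfies

$$
\Big|\sum_lc_l\frac{T(y_l)}{\Pi(y_l)}\Big|\le C_NM\eta. \tag{6}
$$

**Lemma 3.** *Let $m\ge N+1$ and $L=\log m$. Let $\nu$ be a signed measure on $\mathbb R^d$, $d\ge1$, supported on at most $N$ points. Suppose that $|\nu(u\mapsto f_k(u\cdot z))|\le\eta$ for all $|z|\le1$ and integers $1\le k\le m-1$. Then $|\nu(f)|\le C_N\eta\|f\|_L$ whenever $\|f\|_L<\infty$.*

*Proof.* By restricting to a subspace containing the atoms, we may assume $1\le d\le N$. We split the atoms into clusters, bound the moments of each cluster, and interpolate $f$ on it.

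*Step 1: clusters.* Choose $A\ge4$, depending only on $N$, so that the slab $|z_1|<2/A$ occupies at most a fraction $1/(2N)$ of the unit ball in each dimension up to $N$. There are fewer than $N^2$ nonzero numbers $|u_l-u_{l'}|_{u_{l'}}$. So for some $\delta\in\{A^{-1},\dots,A^{-N^2}\}$, none of them lies in $(\delta,A\delta]$.

The relation $|u_l-u_{l'}|_{u_{l'}}\le\delta$ is an equivalence relation. Indeed, (5) gives symmetry and transitivity with $2\delta$ and $5\delta/2$ in place of $\delta$, and the gap improves both to $\delta$. Fix a class $I$ and an atom $u_0$ in it. It suffices to bound $\sum_{l\in I}c_lf(u_l)$.

*Step 2: separating directions.* Let $\Omega=\{z:|z|_{u_0}^*\le1\}$. For $z\in\Omega$, put $\lambda_l=(u_l-u_0)\cdot z$. Then $|z|\le1$, $|u_0\cdot z|\le L$, and $|\lambda_l|\le\delta$ for $l\in I$.

Call $z$ *good* if $|\lambda_l|\ge2\delta$ for all $l\notin I$. Since $|u_l-u_0|_{u_0}>A\delta$ for these $l$, the choice of $A$ shows that good points fill at least half of $\Omega$.

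*Step 3: moments in a good direction.* For $0\le r<N$, let
$$Q_r(z)=\sum_{l\in I}c_l\big((u_l-u_0)\cdot z\big)^r.$$
We claim that $|Q_r(z)|\le C_N\eta$ for good $z$. Replacing $z$ by $-z$ if needed, assume $u_0\cdot z\ge0$. Set
$$
k_0=\max\Big(1,\Big\lfloor\frac{e^{u_0\cdot z}-1}{N}\Big\rfloor\Big),\qquad \rho=\frac{e^{u_0\cdot z}}{k_0},\qquad y_l=\rho e^{\lambda_l}.
$$
Then $Nk_0\le m-1$, $1\le\rho\le2N+1$, and $f_{ik_0}(u_l\cdot z)=i/(i+y_l)$. Thus (6) applies.

The polynomial $\Gamma(y)=\prod_{l\notin I}(y-y_l)/(1+y_l)$ has coefficients bounded by $1$. For $y\in\mathcal J=[\rho e^{-\delta},\rho e^\delta]$ and $l\notin I$,
$$
|y-y_l|\ge(1-e^{-\delta})\max(y,y_l),\qquad 1+y_l\le3\max(y,y_l).
$$
Hence $|\Gamma|\ge1/C_N$ on $\mathcal J$. It follows that $F(y)=(\log(y/\rho))^r\,\Pi(y)/\Gamma(y)$ and its first $N$ derivatives are bounded by $C_N$ on $\mathcal J$.

Let $T_0$ be the Lagrange interpolant of $F$ at the distinct values among $y_l$, $l\in I$. These lie in $\mathcal J$. By Newton's formula and the mean value theorem for divided differences, the coefficients of $T_0$ are bounded by $C_N$, however close the nodes are.

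The polynomial $T=\Gamma T_0$ has degree below $N$. The ratio $T(y_l)/\Pi(y_l)$ equals $\lambda_l^r$ for $l\in I$ and $0$ otherwise. Now (6) proves the claim.

*Step 4: interpolation.* By (F2), $|Q_r|\le C_N\eta$ on all of $\Omega$. Use coordinates orthonormal for $|\cdot|_{u_0}$, and dual coordinates for $z$, so that $\Omega$ is the unit ball. Equivalence of norms on polynomials bounds the coefficients of $Q_r$, and so
$$
\Big|\sum_{l\in I}c_l(u_l-u_0)^\alpha\Big|\le C_N\eta\qquad\text{for all multi-indices with }|\alpha|<N. \tag{7}
$$
By (5), the partial derivatives of $f$ of order below $N$ are bounded by $2^N\|f\|_L$ on the convex hull of the cluster. By (F3), $f$ agrees on the cluster with a polynomial in $u-u_0$ of degree below $N$ whose coefficients are at most $C_N\|f\|_L$. Applying (7) finishes the proof. ∎

Lemma 3 will be applied with prompts of at least $N+1$ tokens. The next lemma reduces this number to three.

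**Lemma 4.** *Let $\nu$ be supported on at most $N$ points. Suppose $|\nu(u\mapsto f(u\cdot z))|\le\eta$ for $f\in\{f_1,f_*\}$ and all $|z|\le1$. Then the same holds for $f_1,\dots,f_N$ with $C_N\eta$ in place of $\eta$.*

*Proof.* Let $L=\log(N+1)$. On the real line,
$$\|f\|_L=\max_{r<N}\sup_\lambda\,(1+\lambda^2/L^2)^{r/2}|f^{(r)}(\lambda)|.$$
The dilations $f\mapsto f(t\,\cdot)$ with $|t|\le1$ do not increase this norm. Let $\mathcal E$ be the closed complex span of these dilates of $f_1$ and $f_*$. It contains the constants and is invariant under the dilations. We first show that it contains every $f_k$.

*Step 1: two rational functions.* Put $x=\lambda/\pi$, $\psi_2(x)=x/(1+x^2)$ and $\psi_3(x)=x^2/(1+x^2)$. Let $\chi_2$ be the character modulo 2 and $\chi_3$ the nonprincipal character modulo 3. The classical partial fraction expansions give
$$
\Phi_2(x):=\frac\pi4\tanh\frac{\pi x}2=\sum_{j\ge1}\frac{\chi_2(j)}j\psi_2\Big(\frac xj\Big),
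$$
$$
\Phi_3(x):=\frac\pi{\sqrt3}\Big(\frac13-f_*\Big(\frac{2\pi x}3\Big)\Big)=\sum_{j\ge1}\frac{\chi_3(j)}j\psi_3\Big(\frac xj\Big).
$$
Both functions lie in $\mathcal E$, since $\tanh(\lambda/2)=1-2f_1(\lambda)$. As $|\psi_i(x)|\le|x|$, the double series in Möbius inversion converges absolutely, and pointwise
$$
\psi_i(x)=\sum_{j\ge1}\frac{\mu(j)\chi_i(j)}j\,\Phi_i(x/j). \tag{8}
$$

This series also converges in $\|\cdot\|_L$. It suffices to check uniform convergence after applying $\partial_x^r$ for $1\le r<N$, and after applying $x^r\partial_x^r$ for $0\le r<N$. In the first case the terms are $O(j^{-1-r})$. In the second they are $\mu(j)\chi_i(j)j^{-1}\Psi(x/j)$, where $\Psi(x)=x^r\Phi_i^{(r)}(x)$ is bounded and has bounded variation. Since $x/j$ is monotone in $j$, summation by parts and (F4) give uniform convergence. Hence $\psi_2,\psi_3\in\mathcal E$.

*Step 2: density.* By Step 1, $\zeta_t=1/(1\pm\mathrm itx)$ lies in $\mathcal E$ for $0<t\le1$. Substitute $x=2\tan(\theta/2)$. Since $|\theta^{(r)}(x)|=O((1+|x|)^{-r-1})$ for $r\ge1$, convergence in $C^{N-1}$ on the circle implies convergence in $\|\cdot\|_L$.

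The function $\zeta_t$ is jointly smooth in $t>0$ and $\theta$ on the circle. Therefore its derivatives $\partial_t^j\zeta_t=j!\,t^{-j}\zeta_t(\zeta_t-1)^j$ at $t=1/2$ belong to $\mathcal E$. As $\zeta_{1/2}=(1+e^{\mp\mathrm i\theta})/2$, the space $\mathcal E$ contains all trigonometric polynomials, and hence all smooth functions on the circle. The difference $f_k-f_1$ is a Schwartz function, so it is smooth on the circle. Thus $f_k\in\mathcal E$.

*Step 3: absorbing the approximation error.* Fix $z$, and let $\nu_z$ be the image of $\nu$ under $u\mapsto u\cdot z$. Put
$$\eta^*=\max_{k\le N}\sup_{|t|\le1}|\nu_z(f_k(t\,\cdot))|<\infty.$$
Lemma 3 with $m=N+1$ gives $|\nu_z(f)|\le K\eta^*\|f\|_L$, where $K$ depends only on $N$.

By Step 2, after taking real parts, each $f_k$ with $k\le N$ is within $1/(2K)$ of a finite real combination of dilates of $f_1$ and $f_*$. These combinations depend only on $N$. Dilating by $t$ and applying $\nu_z$ yields $\eta^*\le C_N\eta+\eta^*/2$. ∎

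### A.1 Proof of Theorem 1

Let $L=\log m$, $u=Bq$ and $w=(\hat B-B)q$. Let $e_1$ be a top right singular vector of $V$, and let $e_2\perp e_1$ be a unit vector. The logistic function $\varphi(s)=1/(1+e^{-s})$ has derivative at least $1/8$ on $|s|\le1+\log2$. Hence

$$
|\varphi(s+s')-\varphi(s)|\ge\tfrac18\min(1,|s'|)\qquad\text{for }|s|\le\log2. \tag{9}
$$

**Part (a).** As observed by Galim et al., one-token prompts give $\|V-\hat V\|\le\epsilon$. So $|VX^T(a-\hat a)|\le2\epsilon$ on every prompt of at most $m$ tokens.

For $0<t\le1$, let $Z_t=\{z:|z|\le1,\ t|u\cdot z|\le L\}$. Given $z\in Z_t$, consider $i$ copies of $(tq+z)/2$ followed by $j$ copies of $tq/2$. The target gives the first group mass $\varphi(s)$, where $s=tu\cdot z/4+\log(i/j)$. The draft gives it mass $\varphi(s+tw\cdot z/4)$.

Take $\{i,j\}=\{1,k\}$ with $k=\min(\lfloor e^{t|u\cdot z|/4}\rfloor,m-1)$, ordered so that $|s|\le\log2$. The two groups differ by $z/2$, so (9) gives

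$$
\min(1,t|w\cdot z|)\,|Vz|\le128\epsilon\qquad(z\in Z_t). \tag{10}
$$

Let $\omega_t=\max_{Z_t}|w\cdot z|$ and $v_t=\max_{Z_t}|Vz|$. Some point of $Z_t$ attains at least a third of both maxima: if neither maximizer does, their midpoint does by the triangle inequality. Thus $\min(1,t\omega_t)v_t\le C_0\epsilon$, with $C_0=1152$.

The set $Z_t$ contains the unit ball of $u^\perp$ and the ball of radius $\min(1,L/\beta)$. Hence $v_t\ge\sigma_*$. Since $\|a-\hat a\|_1\le2$ always, we may assume $C_0\epsilon<\sigma_*$. Then

$$
t\omega_t\le C_0\epsilon/v_t. \tag{11}
$$

If $|u|\le L$, then $Z_1$ is the unit ball. So $|w|\le C_0\epsilon/\sigma_1$, and Lemma 1 finishes the proof.

Otherwise write $w=\tau u+w_\perp$ with $w_\perp\perp u$. Taking $t=1$ in (11) gives $|w_\perp|\le C_0\epsilon/\sigma_*$. For $t=L/|u|$, the set $Z_t$ is the unit ball, and (11) gives $|\tau|\le|w|/|u|\le C_0\epsilon/(\sigma_1L)$. By Lemma 1,
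$$
\|a-\hat a\|_1\le|w_\perp|+6|\tau|\min(\beta,\log n)\le6C_0\epsilon\kappa.
$$

**Part (b).** We take $\hat V=V$ and give one example for each term of $\kappa$.

First let $B=\beta e_1e_2^T$ and $\hat B=(\beta e_1+\theta e_2)e_2^T$, with $\theta=\min(1,\epsilon/(5\sigma_*))$. Fix a prompt of at most $m$ tokens ending in $q$. Put $s=q\cdot e_2$ and $u_r=s(\beta e_1+re_2)$ for $0\le r\le\theta$. With $J\sim p(u_r)$, the derivative of the output in $r$ is $sV\operatorname{Cov}(x_J,e_2\cdot x_J)$.

Splitting $x_J$ along $e_1$ and $e_1^\perp$ bounds the norm of this derivative by $\sigma_1|s|D+\sigma_2$, where $D=\mathbb E|e_1\cdot(x_J-\mathbb Ex_J)|\le1$. Item 2 of Lemma 1 gives $|s|\beta D\le2L+1\le4L$. The derivative therefore has norm at most $5\sigma_*$, and the draft is $(\epsilon,m)$-accurate. On the prompt $(-e_2,e_2)$, the attention error is $\tanh\theta\ge\theta/2$.

Next let $b=\min(\beta,\log n)$, $B=be_1e_2^T$ and $\hat B=(1+\tau)B$, with $\tau=\min(1/b,\epsilon/(6\sigma_1L))$. Item 3 of Lemma 1 gives $(\epsilon,m)$-accuracy. Consider $e_1$ followed by $k=\min(\lfloor e^b\rfloor,n-1)$ copies of $e_2$. The first token receives masses $\varphi(b-\log k)$ and $\varphi(b-\log k+\tau b)$. By (9), these differ by at least $\tau b/8$.

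One of the two examples has error at least $c\min(1,\epsilon\kappa)$.

**Part (c).** For a unit vector $z$, take $i$ copies of $z$, then $j$ copies of $-z$, then $q$. Let $i,j\to\infty$ with $i/j\to\exp(-2\hat Bq\cdot z)$. The draft output tends to $0$, and the target output tends to $-\tanh(w\cdot z)Vz$. Hence $\tanh(|w\cdot z|)\,|Vz|\le\epsilon$.

Assume $w\ne0$, and choose the sign of $e_1$ so that $e_1\cdot w\ge0$. Taking $z=w/|w|$ gives $\sigma_d\tanh|w|\le\epsilon$. If instead $z$ bisects $e_1$ and $w/|w|$, both cosines are at least $1/\sqrt2$, and concavity of $\tanh$ gives $(\sigma_1/2)\tanh|w|\le\epsilon$. Finally, $\|a-\hat a\|_1\le2\tanh|w|$ by Lemma 1. ∎

### A.2 Proof of Proposition 1

As above, $|VX^T(a-\hat a)|\le2\epsilon$. Pinsker's inequality gives
$$
\|a-\hat a\|_1^2\le\mathrm{KL}(a\|\hat a)+\mathrm{KL}(\hat a\|a)=\big((B-\hat B)x_n\big)\cdot X^T(a-\hat a)\le\frac{2\epsilon\|B-\hat B\|}{\sigma_d}.\qquad∎
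$$

### A.3 Proof of Theorem 2

**Part (a).** Fix $q$. Put $u_{h'}=B_{h'}q/9$ and $\hat u_g=\hat B_gq/9$. Let $P$ project onto the orthogonal complement of these $H+G$ vectors. Moving a key within the range of $P$ changes its values but none of its attention weights. We use this to read attention masses from outputs.

Let $Z=(z_j)$ be a list of at most $m$ vectors in the unit ball, ending in $0$. For a set $S$ of positions, define
$$
M_S=\sum_{h'}p_S(u_{h'};Z)V_{h'}P-\sum_gp_S(\hat u_g;Z)\hat V_gP.
$$
Suppose first that $S$ omits the last position. For a unit vector $\xi=P\xi$, consider the two prompts
$$x_j^\pm=\big(q+z_j\pm1_S(j)\xi\big)/3.$$
Both lie in the unit ball and end in $q/3$. On both, the attention vectors are $p(u_{h'};Z)$ and $p(\hat u_g;Z)$. The two values of $y-\hat y$ differ by $\frac23M_S\xi$, so $\|M_S\|\le3\epsilon$.

One-token prompts give $\|M_S+M_{S^c}\|\le\epsilon$. Therefore $\|M_S\|\le4\epsilon$ for every $S$.

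The range of $P$ has codimension at most $H+G$. By the min-max principle, $V_hP$ has spectral distance at least $\gamma_h$ from the span of the other $V_{h'}P$. By Hahn–Banach, there is a linear functional $\Theta$ of norm at most $1/\gamma_h$ with $\Theta(V_hP)=1$ and $\Theta(V_{h'}P)=0$ for $h'\ne h$. Set
$$
c_g=\Theta(\hat V_gP),\qquad\nu=\delta_{u_h}-\sum_gc_g\delta_{\hat u_g},\qquad N=G+1.
$$
Then $|c_g|\le\|\hat V_g\|/\gamma_h$, and $|\nu(p_S(\cdot\,;Z))|=|\Theta(M_S)|\le4\epsilon/\gamma_h$.

The list $(z,0,\dots,0)$ with $k$ zeros realizes the function $f_k(u\cdot z)$. The list $(z,-z,0)$ realizes $f_*(u\cdot z)$. Let $m'=\max(m,N+1)$. The hypothesis of Lemma 3 holds for $m'$ with $\eta=C_N\epsilon/\gamma_h$, directly if $m\ge N+1$ and by Lemma 4 otherwise.

For any list $X$ of at most $n$ tokens, $a^h=p(u_h;9X)$ and $\hat a^g=p(\hat u_g;9X)$. Lemmas 2 and 3 give, for every $S$,
$$
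\Big|\sum_{j\in S}\Big(a^h_j-\sum_gc_g\hat a_j^g\Big)\Big|=|\nu(p_S(\cdot\,;9X))|\le C_N\frac{\epsilon}{\gamma_h}\Big(1+\frac{\log n}{\log m'}\Big)^G.
$$
Applying this to the positive and the negative coordinates proves (4).

**Part (b).** Let $d\ge G+2$, $N=G+1$, $k_0=\lfloor(n-1)/N\rfloor$ and $b=\log k_0$. Choose $n_G$ so that $b\ge\frac12\log n$ for $n\ge n_G$. For orthonormal $e_1,e_2$ and $0<\theta\le1$, take
$$
B=be_1e_2^T,\quad V=I,\qquad\hat B_g=(b+g\theta)e_1e_2^T,\quad\hat V_g=(-1)^{g-1}\binom GgI.
$$
Then $\gamma_1=1$. On a prompt ending in $q$, with $v=(q\cdot e_2)e_1$,
$$
y-\hat y=X^T\sum_{g=0}^G(-1)^g\binom Gg\,p((b+g\theta)v;X).
$$
This is a $G$th finite difference with step $\theta$.

Put $L=\log m$, and note that $|v|_{sv}\le L/s$. For prompts of at most $m$ tokens and $s\ge b$, Lemma 2 gives $|\partial_s^Gp_S(sv;X)|\le C_N(L/b)^G$ for every $S$. Hence $|y-\hat y|\le K(\theta\log m/\log n)^G$, where $K$ depends only on $G$. The draft is $(\epsilon,m)$-accurate for
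$$\theta=\min\{1,(\epsilon/K)^{1/G}\log n/\log m\}.$$

For $i=1,\dots,N$, consider $e_1$ followed by $ik_0$ copies of $e_2$. Head $g$ gives the copies total mass $i/(i+e^{g\theta})$, where $g=0$ denotes the target. Suppose some coefficients achieve error at most $E$ on all these prompts. Apply (6) with $T(y)=\prod_{g=1}^G(y-e^{g\theta})$, whose coefficients are bounded in terms of $G$. All draft terms vanish, leaving
$$\theta^G\le|T(1)|\le C_NE.$$
This is the claimed lower bound.

**Part (c).** Opposite score matrices assign complementary weights to two tokens, as also noted in arXiv:2612.11244. Let $d\ge4$, take the target $(B,I)$, and take the draft heads $(-B,-I)$ and $(0,2I)$. The outputs agree on all prompts of one or two tokens.

Let $B=be_1e_2^T$ and use the prompt $(e_1,-e_1,e_2)$. As $b\to\infty$, the target attention tends to $(1,0,0)$. The draft attention vectors tend to the independent vectors $(0,1,0)$ and $(1,1,1)/3$. The $\ell_1$ distance to their span tends to $1$, so a large $b$ suffices. ∎

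### A.4 Proof of Corollary 1

By Lemma 1, replacing $q_i$ by $\hat q_i$ changes the target attention by at most $\beta\eta$. By Theorem 1(a), then replacing $B$ by $\hat B$ changes it by at most $C\epsilon\kappa$. Averaging over $i$ bounds $\|s-\hat s\|_1$.

Let $S$ and $\hat S$ be the best sets of a given size for $s$ and $\hat s$. Then
$$
s(S)-s(\hat S)\le(s-\hat s)(S)+(\hat s-s)(\hat S)\le\|s-\hat s\|_1.
$$
This proves (a). Part (b) follows by restricting (4) to $D$ and using $|c_g|\le\|\hat V_g\|/\gamma_h$. ∎
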